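# A short proof of strong convergence of a self-adaptive algorithm for proximal split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Yao, Abdou and Cho proved that their self-adaptive algorithm for the proximal split feasibility problem converges strongly, provided that a solution exists, the regularization weights tend to zero with divergent sum, and the step size parameters obey a two-sided bound. We give a short proof under the same hypotheses. A penalty inequality reduces the analysis to one linear recursion. The proof needs no a priori bound on the iterates, no estimate of their successive differences, no subsequence of iterates and no auxiliary lemma on real sequences.

**MSC:** 47J25; 65K10; 90C25

**Keywords:** proximal split feasibility problem; self-adaptive algorithm; Halpern iteration; penalty inequality; strong convergence

## 1 Introduction

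The split feasibility problem of Censor and Elfving [1] models inverse problems in which both the unknown and its image under a linear operator are constrained. This note concerns its proximal version.

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces and $\lambda>0$ is fixed. The functions $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The problem is to find $x$ with

$$x\in\operatorname{argmin} f\quad\text{and}\quad Ax\in\operatorname{argmin} g. \tag{1.1}$$

Its solution set $\Gamma$ is closed and convex. When $f$ and $g$ are indicator functions, (1.1) is the split feasibility problem.

For that special case, Byrne's CQ method [2] uses a step size that depends on $\|A\|$. López et al. [3] computed the step size from the current iterate instead. Moudafi and Thakur [4] extended this idea to (1.1) and obtained weak convergence. Yao, Yao, Abdou and Cho [5] then added a regularization of the kind developed in [6–8]:

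$$x_{n+1}=\alpha_n\psi(x_n)+(I-\alpha_nB)\operatorname{prox}_{\lambda f}\bigl(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\bigr).$$

Here $\psi$ is a contraction and $B$ is a strongly positive operator whose coefficient exceeds the contraction constant. They proved strong convergence when $\Gamma\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the step sizes satisfy condition (C3) below.

Their proof first bounds the iterates. It then separates two cases, according to whether the distance to the intended limit is eventually monotone, and applies lemmas of Xu [9] and Maingé [10].

Shorter arguments are known for related iterations. The case analysis can be moved into a lemma on real sequences, as in Saejung and Yotkaew [11]; a recent lemma of this kind, applied in $\mathbb R^n$, is [12, Lemma 3.1]. The cases can also be avoided by merging the descent term with the error term, a device we associate with Wang and Xu [13]. The closest argument to ours that we know is Sulaver's [14, Lemmas 2.1–2.2 and Theorem 4.1], which uses this device and ends, as ours does, by iterating a linear inequality. It bounds the iterates, proves a scalar lemma with a hypothesis on subsequences, and verifies that hypothesis by showing that $x_{n+1}-x_n\to0$ along those subsequences and identifying their weak limits. This suggests a question:

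*Can the linear inequality be reached directly, without first studying the asymptotic behavior of the iterates?*

We show that it can. The regularization produces an error term at $x_{n+1}$. The arguments in [5, 14] set it against the descent at $x_n$, which makes it necessary to compare the two points. We set it against the descent at $x_{n+1}$. Both terms then involve the same point, and an inequality valid on all of $H_1$ (Lemma 2.1) compares them. Since that inequality is global, no bound on the iterates is needed either.

Several ingredients are borrowed:

- Lemma 2.1 expresses the convergence of optimal values in the classical penalty method [15]. Its proof is the usual demiclosedness argument, and is our only use of weak compactness.
- The descent estimate (3.4) is essentially that of [4, 5].
- Reducing viscosity and hybrid steepest descent methods to Halpern's iteration goes back to Suzuki [16] and Aoyama and Kimura [17]. Here the reduction is a change of variables.
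- Measuring the error just before the averaging step parallels the known correspondence between Halpern and Tikhonov-type iterations (see [18]).

Our contribution is to combine these so that the other steps become unnecessary.

## 2 Preliminaries

A mapping is a *$\kappa$-contraction* if it is Lipschitz with constant $\kappa\in[0,1)$. A bounded linear operator $B$ is *strongly positive with coefficient* $\zeta>0$ if $\langle Bx,x\rangle\ge\zeta\|x\|^2$ for all $x$. We do not assume that $B$ is self-adjoint.

We use two textbook facts [19, Chapters 3 and 12]. First, for a nonempty closed convex set $C$,

$$z=\operatorname{proj}_Cu\iff z\in C\ \text{ and }\ \langle u-z,p-z\rangle\le0\ \text{ for all }p\in C. \tag{2.1}$$

Second, the proximal mapping of a proper lower semicontinuous convex function $\varphi$,

$$\operatorname{prox}_{\lambda\varphi}x=\operatorname*{argmin}_y\Bigl\{\varphi(y)+\frac1{2\lambda}\|x-y\|^2\Bigr\},$$

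is nonexpansive, its fixed points are the minimizers of $\varphi$, and $S=I-\operatorname{prox}_{\lambda\varphi}$ is firmly nonexpansive:

$$\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle. \tag{2.2}$$

Write $F=I-\operatorname{prox}_{\lambda f}$ and $G=I-\operatorname{prox}_{\lambda g}$, and put

$$h(x)=\tfrac12\|GAx\|^2,\qquad l(x)=\tfrac12\|Fx\|^2,\qquad r(x)=h(x)+l(x).$$

Then $\Gamma=\{x:r(x)=0\}$.

**Lemma 2.1** *Let $\Gamma\neq\emptyset$, $u\in H_1$ and $z=\operatorname{proj}_\Gamma u$. For every $\eta>0$ there is $K>0$ such that*

$$\|u-z\|^2-\|u-x\|^2\le\eta+Kr(x)\qquad\text{for all }x\in H_1.$$

*Proof* Otherwise, for each integer $k\ge1$ there is a point $p_k$ with

$$\|u-p_k\|^2+k\,r(p_k)<\|u-z\|^2-\eta.$$

Then $\{p_k\}$ is bounded, $Fp_k\to0$ and $GAp_k\to0$. Along a subsequence, $p_k\rightharpoonup p$, and $\|u-p\|<\|u-z\|$ by weak lower semicontinuity of the norm. In the inequality

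$$\|Fp_k-Fp\|^2\le\langle Fp_k-Fp,\,p_k-p\rangle,$$

the left side tends to $\|Fp\|^2$ and the right side to $0$. Hence $Fp=0$. Since $Ap_k\rightharpoonup Ap$, the same argument gives $GAp=0$. So $p$ lies in $\Gamma$ and is closer to $u$ than $z$ is, a contradiction. ∎

## 3 Main results

Let $\psi:H_1\to H_1$ be a $\kappa$-contraction, and let $B:H_1\to H_1$ be strongly positive with coefficient $\zeta>\kappa$. The following algorithm and theorem are those of [5], where the vectors $A^*GAx$ and $Fx$ are denoted by $\nabla h(x)$ and $\nabla l(x)$.

**Algorithm 3.1** Put $\theta(x)=\sqrt{\|A^*GAx\|^2+\|Fx\|^2}$ and choose $x_0\in H_1$. Given $x_n$, stop if $\theta(x_n)=0$. Otherwise, with $\alpha_n\in[0,1]$ and $\rho_n\in(0,4)$, compute

$$
\begin{aligned}
\mu_n&=\rho_n\,r(x_n)/\theta^2(x_n),\\
y_n&=\operatorname{prox}_{\lambda f}(x_n-\mu_nA^*GAx_n),\\
x_{n+1}&=\alpha_n\psi(x_n)+(I-\alpha_nB)y_n.
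\end{aligned}\tag{3.1}
$$

As in [5], the convergence statement concerns runs that do not stop. Remark 3.5 treats the others.

**Theorem 3.2** *Let $\Gamma\ne\emptyset$, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 3.1 with*

(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$;

(C3) $\epsilon\le\rho_n\le\dfrac{4h(x_n)}{h(x_n)+l(x_n)}-\epsilon$ *for some $\epsilon>0$ and all $n$.*

*Then $\{x_n\}$ converges strongly to the unique point $z$ satisfying $z=\operatorname{proj}_\Gamma(\psi+I-B)(z)$.*

*Proof* **Step 1: the point $z$.** Put $\delta=(\zeta-\kappa)/2$, and fix $s_0>0$ with $s_0\|B\|^2\le2\delta$ and $s_0\zeta\le\frac12$. For $0\le s\le s_0$, expanding the square gives

$$\|I-sB\|^2\le1-2\zeta s+\|B\|^2s^2\le1-2(\kappa+\delta)s,$$

and therefore

$$\|I-sB\|\le1-(\kappa+\delta)s. \tag{3.2}$$

So $\operatorname{proj}_\Gamma\circ(I+s_0(\psi-B))$ is a $(1-\delta s_0)$-contraction and has a unique fixed point $z$. By (2.1), the solutions of

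$$z=\operatorname{proj}_\Gamma\bigl(z+s(\psi(z)-Bz)\bigr)$$

are the same for every $s>0$. Taking $s=1$ shows that $z$ is the point in the statement. Taking $s=1/\delta$ gives

$$z=\operatorname{proj}_\Gamma u,\qquad\text{where } u=z+\delta^{-1}(\psi(z)-Bz).$$

**Step 2: descent.** Since $GAz=0$, (2.2) gives

$$\langle A^*GAx_n,\,x_n-z\rangle\ge\|GAx_n\|^2=2h(x_n). \tag{3.3}$$

The mapping $\operatorname{prox}_{\lambda f}$ is nonexpansive and fixes $z$, so

$$
\begin{aligned}
\|y_n-z\|^2&\le\|x_n-z\|^2-4\mu_nh(x_n)+\mu_n^2\theta^2(x_n)\\
&=\|x_n-z\|^2-\mu_n\bigl(4h(x_n)-\rho_nr(x_n)\bigr).
\end{aligned}
$$

We have $\theta^2\le Lr$ with $L=2(1+\|A\|^2)$. Thus (C3) gives both $\mu_n\ge\epsilon/L$ and $4h(x_n)-\rho_nr(x_n)\ge\epsilon r(x_n)$. With $c=\epsilon^2/(2L)$, we obtain

$$\|y_n-z\|^2\le\|x_n-z\|^2-2c\,r(x_n). \tag{3.4}$$

**Step 3: a change of variables.** By (C1), after discarding finitely many terms we may assume that $\alpha_n\le s_0$ for all $n$. Put $t_n=\delta\alpha_n\in[0,1)$ and define $w_n$ by

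$$x_{n+1}=t_nu+(1-t_n)w_n. \tag{3.5}$$

Since $t_n(u-z)=\alpha_n(\psi(z)-Bz)$, the last line of (3.1) becomes

$$(1-t_n)(w_n-z)=(I-\alpha_nB)(y_n-z)+\alpha_n(\psi(x_n)-\psi(z)).$$

Hence, by (3.2),

$$\|w_n-z\|\le\frac{1-(\kappa+\delta)\alpha_n}{1-\delta\alpha_n}\,\|y_n-z\|+\frac{\kappa\alpha_n}{1-\delta\alpha_n}\,\|x_n-z\|.$$

The two weights are nonnegative and sum to $1$. The first is at least $\frac12$, because $(\kappa+\delta)\alpha_n\le\zeta s_0\le\frac12$. Convexity of the square and (3.4) now give

$$\|w_n-z\|^2\le\|x_n-z\|^2-c\,r(x_n). \tag{3.6}$$

**Step 4: the recursion.** Fix $\eta>0$ and take $K$ from Lemma 2.1. By (3.5), $\|u-x_{n+1}\|^2\le(1-t_n)\|u-w_n\|^2$, and so

$$
\begin{aligned}
\|x_{n+1}-z\|^2&=(1-t_n)\|w_n-z\|^2+t_n\|u-z\|^2-t_n(1-t_n)\|u-w_n\|^2\\
&\le(1-t_n)\|w_n-z\|^2+t_n\bigl(\|u-z\|^2-\|u-x_{n+1}\|^2\bigr)\\
&\le(1-t_n)\|w_n-z\|^2+t_n\eta+t_nK\,r(x_{n+1}).
\end{aligned}
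$$

By (C1), there is $N$ such that $t_nK\le c$ for $n\ge N$. For these $n$, inequality (3.6) *at index $n+1$* absorbs the last term:

$$\|w_{n+1}-z\|^2\le(1-t_n)\|w_n-z\|^2+t_n\eta.$$

Subtracting $\eta$ and iterating, we get

$$\|w_n-z\|^2\le\eta+\|w_N-z\|^2\prod_{k=N}^{n-1}(1-t_k)\qquad(n\ge N).$$

The product tends to $0$ by (C2). As $\eta$ was arbitrary, $w_n\to z$. Since $t_n\to0$, (3.5) gives $x_n\to z$. ∎

The other two convergence results of [5] follow by taking $B=I$ and $\zeta=1$.

**Corollary 3.3** *Under the hypotheses of Theorem 3.2 with $B=I$, the iteration $x_{n+1}=\alpha_n\psi(x_n)+(1-\alpha_n)y_n$ converges strongly to the unique point $z$ with $z=\operatorname{proj}_\Gamma\psi(z)$.*

**Corollary 3.4** *Under the hypotheses of Theorem 3.2 with $B=I$ and $\psi=0$, the iteration $x_{n+1}=(1-\alpha_n)y_n$ converges strongly to the element of $\Gamma$ of least norm.*

**Remark 3.5** Suppose that $\Gamma\ne\emptyset$ and $\theta(x_n)=0$. Then $l(x_n)=0$, and (3.3) gives $h(x_n)=0$. So the algorithm stops at a solution of (1.1), though not necessarily at $z$. One may instead set $\mu_n=0$ at such indices and continue, imposing (C3) only at the other indices. Inequality (3.4) is trivial when $\theta(x_n)=0$, so the same proof gives $x_n\to z$.

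**Remark 3.6** The proof uses $\kappa<\zeta$ but never $\kappa<1$. Theorem 3.2 therefore holds for every $\kappa$-Lipschitz mapping $\psi$ with $\kappa<\zeta$.
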